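\documentclass{amsart}
\usepackage{amssymb,amsthm,enumitem}
\usepackage[round,comma]{natbib}
\usepackage[margin=1.3in]{geometry}

\newcommand{\M}{\mathcal{M}}
\newcommand{\BIC}{\mathrm{BIC}}
\newcommand{\SBIC}{\mathrm{sBIC}}
\newcommand{\ih}{\hat\imath}
\DeclareMathOperator{\dist}{dist}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}

\title[A Bayes-optimal criterion for singular models]{An asymptotically Bayes-optimal information criterion for singular models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The singular Bayesian information criterion (sBIC) of Drton and Plummer is consistent and approximates the log-marginal likelihood of true models up to a term that is bounded in probability. Neither property says how often it errs compared with the Bayes rule. For analytic submodels of an exponential family, we show that sBIC can lose an unbounded factor, even where Schwarz's BIC loses only a constant. We give an explicit criterion that uses the same inputs as sBIC, has both of its properties under weaker assumptions, and attains the Bayes risk asymptotically, including the leading constant. This optimality always holds near generic distributions. It extends to the total error probability under a condition that cannot be omitted, which we verify for reduced-rank regression and for latent class models with sufficiently many items.
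\end{abstract}

\maketitle

\section{Introduction}

The Bayesian information criterion (BIC) of \citet{Schwarz} is commonly justified in two ways. It is consistent, and it reproduces the log-marginal likelihood up to a bounded remainder \citep{Haughton}. Behind the second justification stands a decision problem. If a model and a distribution in it are drawn from a prior, then choosing the model of largest posterior probability minimizes the probability of error. One hopes that a criterion which mimics the marginal likelihood does almost as well.

In singular models, such as mixtures or reduced-rank regression, the marginal likelihood is governed by learning coefficients that depend on the unknown distribution \citep{Watanabe}. \citet{DP} turned these coefficients into a practical criterion, sBIC, and proved that it has both of the above properties. Later work has studied sBIC in further models \citep{DMW,Suzuki}, including its consistency in high-dimensional principal component analysis, or has replaced theoretical coefficients by posterior simulation \citep{WBIC,Imai}. To our knowledge, the general guarantees for sBIC remain the two original ones.

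Both guarantees concern a fixed data-generating distribution. The choice between two nested models, however, switches where their log-likelihood ratio is of order $\log n$, and under a fixed distribution this range is visited with vanishing probability. The following example shows that it matters nevertheless.

\begin{example}\label{ex:intro}
Regress nine responses on one covariate, with standard normal covariate and errors. Model $\M_0$ sets the coefficient vector to zero. Model $\M_1$ writes it as $ab$, with a positive continuous prior density for $a\in\mathbb{R}$ and $b\in\mathbb{R}^9$ on a product of centered balls. The learning coefficient of $\M_1$ at zero is $1/2$. Let $D$ be the log-likelihood ratio. Then BIC selects $\M_1$ when $D>\frac92\log n$, and sBIC does so when $D>\frac12\log n+\log 2+o(1)$.

The Bayes rule errs with probability of order $(\log n/n)^{1/2}$, and we will see that BIC errs asymptotically three times as often. Under $\M_0$, the statistic $2D$ is $\chi^2_9$, apart from a negligible effect of the boundary. Hence, sBIC overselects with probability of order $(\log n)^{7/2}n^{-1/2}$. It is worse than BIC by a factor of order $(\log n)^3$.

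The criterion proposed below has the threshold $\frac12\log n+4\log\log n+O(1)$, and the ratio of its error probability to that of the Bayes rule tends to one. For $n=1000$, the thresholds of sBIC, the new criterion and BIC are $4.1$, $14.3$ and $31.1$. The $\chi^2_9$ tail probabilities for the first two are about $0.5$ and less than $0.001$.
\end{example}

In this paper, we define a criterion $\SBIC^*$ that is computed from maximized likelihoods, learning coefficients and multiplicities. It satisfies both theorems of \citet{DP} without most of their monotonicity assumption (Theorem~\ref{thm:fixed}). For analytic submodels of an exponential family, the remaining part of that assumption is automatic, and we strengthen consistency to optimality. Near generic distributions of any model, no selection rule has asymptotically smaller risk, even if it knows the prior exactly (Theorem~\ref{thm:local}). The same holds for the total error probability if the non-generic distributions do not attract too much prior mass (Theorem~\ref{thm:global}). We also determine when BIC and sBIC fall short, and by how much (Proposition~\ref{prop:compare}).

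The comparison of tests by their Bayes risk goes back to \citet{RS}. For regular problems, including priors that behave like a power of the distance to the null hypothesis, they found that the optimal threshold lies in the range of moderate deviations and that errors of the second kind dominate. See also \citet{JT74,JT78} and \citet{Datta}. We follow their strategy. What is new here is the treatment of singular models, the link between the Bayes risk and learning coefficients, and the criterion.

Section~\ref{sec:background} reviews sBIC, and Section~\ref{sec:new} defines $\SBIC^*$. The large-sample results are proved in Section~\ref{sec:large}. Sections~\ref{sec:rrr} and~\ref{sec:lca} treat rank selection and latent class analysis, and Section~\ref{sec:conclusion} discusses limitations.

\section{Background}\label{sec:background}

Consider $n$ independent and identically distributed observations with log-likelihood function $\ell$. Let $\{\M_i:i\in I\}$ be a finite set of models that is closed under nonempty intersections, and write $j\preceq i$ if $\M_j\subseteq\M_i$. Model $\M_i$ has dimension $d_i$, prior probability $P(\M_i)>0$, and a prior $\Pi_i$ on its distributions. Put
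\[
\ell_i=\max_{\pi\in\M_i}\ell(\pi),\qquad D_{ij}=\ell_i-\ell_j,\qquad \BIC_i=\ell_i-\tfrac{d_i}{2}\log n .
\]
As in \citet{DP}, we assume that for data from $\pi_0\in\M_i$ the marginal likelihood $L(\M_i)=\int e^{\ell}\,d\Pi_i$ obeys Watanabe's expansion
\begin{equation}\label{eq:wata}
\log L(\M_i)=\ell_i-\lambda_i(\pi_0)\log n+[m_i(\pi_0)-1]\log\log n+O_p(1).
\end{equation}
We also adopt their \emph{genericity assumption}: for $j\preceq i$, the learning coefficient $\lambda_i(\pi_0)$ and its multiplicity $m_i(\pi_0)$ take constant values $\lambda_{ij}$ and $m_{ij}$ for $\Pi_j$-almost every $\pi_0$. Such $\pi_0$ are called generic in $\M_j$. Let
\[
L'_{ij}=e^{\ell_i}\,n^{-\lambda_{ij}}(\log n)^{m_{ij}-1}.
\]
Then $\SBIC(\M_i)=\log L'(\M_i)$, where the $L'(\M_i)$ form the positive solution of
\begin{equation}\label{eq:sbic}
L'(\M_i)=\frac{\sum_{j\preceq i}L'_{ij}\,L'(\M_j)}{\sum_{j\preceq i}L'(\M_j)},\qquad i\in I.
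\end{equation}

Call a model true if it contains $\pi_0$, and let $\M_{i_0}$ be the smallest true model. Consider the following assumptions, in which pairs are ordered lexicographically.
\begin{enumerate}[label=(A\arabic*)]
\item If $\M_i$ and $\M_k$ are true, then $D_{ik}=O_p(1)$.
\item If $\M_i$ is true and $\M_k$ is false, then $P(D_{ik}\ge cn)\to1$ for some $c>0$.
\item The pair $(\lambda_{ij},-m_{ij})$, $j\preceq i$, is strictly increasing in $i$ and in $j$.
\end{enumerate}
Under (A1)--(A3), Theorems 4.1 and 4.2 of \citet{DP} state that sBIC selects $i_0$ with probability tending to one, and that $\log L(\M_i)=\SBIC(\M_i)+O_p(1)$ for every true model if $\pi_0$ is generic in $\M_{i_0}$.

To compare consistent rules, draw an index $J$ with the probabilities $P(\M_i)$, then $\pi$ from $\Pi_J$, and then the data from $\pi$. A \emph{selection rule} $\delta$ is a possibly randomized function of the data with values in $I$. The error probability $P(\delta\ne J)$ is minimized by the Bayes rule $\delta_B$, which maximizes $P(\M_i)L(\M_i)$. For $j\prec i$, we will use the notation
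\[
\Delta_{ij}=\lambda_{ij}-\lambda_{jj},\qquad
\eta_{ij}=n^{-\Delta_{ij}}(\log n)^{\Delta_{ij}+m_{ij}-1}.
\]

\section{New information criterion for singular models}\label{sec:new}

\subsection{Interpolating between approximations}

The proxy $L'_{ij}$ is designed for data with $D_{ij}$ of order one, and $L'_{ii}$ for data with $D_{ij}$ of order $n$. The following heuristic, which is not used in any proof, suggests what to do in between. The part of $\M_i$ within distance $\rho$ of $\M_j$ has prior mass about $\rho^{2\Delta_{ij}}|\log\rho|^{m_{ij}-1}$ and volume about $\rho^{d_i-d_j}$. So the average prior density there is $\rho^{-2(\lambda_{ii}-\lambda_{ij})}|\log\rho|^{m_{ij}-1}$. The maximum likelihood estimator in $\M_i$ has $\rho^2$ of order $D_{ij}/n$, and we add the logarithm of the corresponding density to BIC. This leads to
\begin{equation}\label{eq:Sij}
\begin{split}
S_{ij}&=\log L'_{ii}+(\lambda_{ii}-\lambda_{ij})\log u_{ij}+(m_{ij}-m_{ii})\log(1+\log u_{ij}),\\
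u_{ij}&=1+\frac{n}{1+D_{ij}},\qquad j\prec i.
\end{split}
\end{equation}
Penalties involving the logarithm of a test statistic are familiar from description length criteria in regression \citep{HY}.

\subsection{The criterion}

Fix an ordering of $I$ by which all ties are broken.

\begin{definition}
Define scores $S_i=\SBIC^*(\M_i)$ recursively. If $i$ is minimal, then $S_i=\log L'_{ii}$. Otherwise $S_i=S_{ij}$, where $j$ has the largest score among all $j\prec i$. The selected index $\ih$ is the one with the largest score in $I$.
\end{definition}

For a regular model, $\lambda_{ij}=d_i/2$ and $m_{ij}=1$ for all $j$, so that $S_i=\BIC_i$. In general, $|S_i-\ell_i|\le C\log n$ for a constant $C$ and all $n\ge3$, because $1\le u_{ij}\le n+1$.

\begin{proposition}\label{prop:decision}
If $\ih=j$, then $S_{ij}\le S_j$ for all $i\succ j$. Conversely, suppose that $S_k<S_j$ for all $k\not\succeq j$ and $S_{ij}<S_j$ for all $i\succ j$. Then $\ih=j$, and $S_i=S_{ij}$ for all $i\succ j$.
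\end{proposition}
\begin{proof}
If $\ih=j$, then $\M_j$ is the best proper submodel of each $\M_i$ with $i\succ j$, so $S_{ij}=S_i\le S_j$. For the converse, use induction on $i\succ j$. An index $k\prec i$ other than $j$ has either $k\not\succeq j$ or $j\prec k\prec i$. In both cases $S_k<S_j$. Hence $S_i=S_{ij}<S_j$.
\end{proof}

\section{Large-sample properties}\label{sec:large}

\subsection{Setup and assumptions}

For a fixed data-generating distribution, we need only the following special case of (A3):
\begin{enumerate}
\item[(A3$'$)] $(\lambda_{jj},-m_{jj})<(\lambda_{ij},-m_{ij})$ whenever $j\prec i$.
\end{enumerate}
For the results on risk, we replace (A1)--(A3) by two structural assumptions.
\begin{enumerate}[label=(B\arabic*)]
\item All models lie in one regular minimal exponential family. We identify distributions with their mean parameters, which range over an open set in $\mathbb{R}^s$. If $j\prec i$, then $d_j<d_i$.
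\item We have $\M_i=\pi_i(\Omega_i)$, where $\pi_i$ and finitely many functions $g_{il}$ are analytic on a connected open set. The set $\Omega_i=\{g_{il}\ge0\text{ for all }l\}$ is compact and is the closure of $\{g_{il}>0\text{ for all }l\}$. The prior $\Pi_i$ is the image of a density $\psi_i\prod_l g_{il}^{\nu_{il}}$ on $\Omega_i$, with real $\nu_{il}$ and positive continuous $\psi_i$. This density is in $L^p$ for some $p>1$.
\end{enumerate}
Dirichlet priors and one-point models are allowed. The dimension $d_i$ is the generic rank of $\pi_i$.

We record some standard consequences. Let $K(a,b)$ be the Kullback--Leibler divergence, and let $K_j(a)=\min_{b\in\M_j}K(a,b)$. Write $\langle\cdot,\cdot\rangle_x$ and $|\cdot|_x$ for the Fisher inner product and norm at $x$. On compact sets, $K(a,b)\asymp|a-b|^2$, and $K(a,b)=\frac12|a-b|_x^2+O(\rho^3)$ if $a$ and $b$ are within distance $\rho$ of $x$. If the average $\bar X$ of the sufficient statistics is a mean parameter, then $\ell(\pi)=\ell(\bar X)-nK(\bar X,\pi)$.

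Let $\rho_n=(\log n/n)^{1/2}$. By Chernoff's bound, for every $A$ there is a $B$ such that
\[
\mathcal{E}_n=\{|\bar X-\pi|\le B\rho_n\}
\]
has $P_\pi$-probability $1-O(n^{-A})$, uniformly over the models. We always take $A$ so large that its complement is negligible. On $\mathcal{E}_n$, for $\pi\in\M_i$ and any $k$,
\begin{equation}\label{eq:sep}
D_{ik}\ge nK_k(\bar X)-nK(\bar X,\pi)\ge cn\dist(\pi,\M_k)^2-C\log n .
\end{equation}
In particular, a criterion with penalties $O(\log n)$ can score $k$ at least as high as $i$ only if $\dist(\pi,\M_k)=O(\rho_n)$.

Inequality \eqref{eq:sep} gives (A2). Assumption (A1) holds because $0\le\ell_i-\ell(\pi_0)\le nK(\bar X,\pi_0)=O_p(1)$ for true models. Finally, for data from $x$, the difference $\ell(\pi)-\ell(x)$ lies between $-Cn|\pi-x|^2-O_p(1)$ and $-cn|\pi-x|^2+O_p(1)$, uniformly in $\pi$. So if
\begin{equation}\label{eq:ball}
\Pi_i\{|\pi-x|\le\rho\}\asymp\rho^{2\lambda}|\log\rho|^{m-1}\qquad(\rho\to0),
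\end{equation}
then \eqref{eq:wata} holds at $x$ with $\lambda_i(x)=\lambda$ and $m_i(x)=m$.

The models are subanalytic sets, by which we always mean globally subanalytic. We use the basic facts on dimension, stratification and monotonicity in \citet{vdDM}, and three further results.
\begin{enumerate}[label=(T\arabic*)]
\item \emph{Resolution of singularities} (\citealp{Hironaka}; \citealp[Chap.~2]{Watanabe}). Take finitely many analytic functions, none vanishing on an open set. Over a relatively compact open set, there is a proper analytic map from a manifold, which is an isomorphism off null sets, such that the pulled-back functions and the Jacobian are simultaneously monomials times nonvanishing functions in suitable local coordinates.
\item \emph{Polynomial decay} \citep[Theorem 1.3 and Proposition 1.5]{CM}. If $f\ge0$ is bounded and subanalytic on $\Omega\times(0,1)$, with $\Omega$ compact, and $\int_\Omega f(\omega,\rho)\,d\omega\to0$ as $\rho\to0$, then this integral is $O(\rho^c)$ for some $c>0$.
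\item \emph{Covering numbers} \citep[Chap.~5]{YC}. The members of a uniformly bounded subanalytic family of sets of dimension at most $d$ can each be covered by $C\rho^{-d}$ balls of radius $\rho\le1$, with one constant $C$.
\end{enumerate}

\subsection{Consistency and connection to marginal likelihood}

Our first result does not require (B1) or (B2).

\begin{theorem}\label{thm:fixed}
Under (A1), (A2) and (A3\/$'$), we have $P(\ih=i_0)\to1$. If $\pi_0$ is generic in $\M_{i_0}$, then every true model satisfies
\[
\log L(\M_i)=\SBIC^*(\M_i)+O_p(1).
\]
\end{theorem}
\begin{proof}
By (A2), with probability tending to one, $S_k<S_{i_0}$ for all $k\not\succeq i_0$, and $1\le u_{i_0j}\le1+1/c$ for all $j\prec i_0$. Hence $S_{i_0}=\log L'_{i_0i_0}+O_p(1)$. For $i\succ i_0$, (A1) gives $\log u_{ii_0}=\log n+O_p(1)$, and thus $S_{ii_0}=\log L'_{ii_0}+O_p(1)$. By (A1) and (A3$'$), $S_{ii_0}-S_{i_0}\to-\infty$ in probability. Proposition~\ref{prop:decision} shows that, with probability tending to one, $\ih=i_0$ and $S_i=S_{ii_0}$ for all $i\succ i_0$. Now apply \eqref{eq:wata}.
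\end{proof}

\subsection{Prior mass near a submodel}

From here on we assume (B1) and (B2). Learning coefficients describe the prior mass of balls. The next proposition shows that they also describe the mass of tubes around a submodel. In particular, it proves (A3$'$).

\begin{proposition}\label{prop:tube}
Each $\M_j$ has a relatively open subset $G_j$ with the following properties.
\begin{enumerate}[label=(\roman*)]
\item $G_j$ is an analytic manifold that meets no $\M_k$ with $k\not\succeq j$. The set $\M_j\setminus G_j$ is null for the $d_j$-dimensional Hausdorff measure $dx$. The prior $\Pi_j$ has a density with respect to $dx$ that is locally bounded away from zero on $G_j$. Moreover, $\lambda_{jj}=d_j/2$ and $m_{jj}=1$.
\item For $\pi$ near $G_j$, the minimizer $x(\pi)$ of $K(\pi,\cdot)$ over $\M_j$ is unique and analytic in $\pi$.
\item If $i\succ j$, then $\Delta_{ij}>0$, and there is a positive continuous function $\kappa_{ij}$ on $G_j$ such that, as $t\to0$,
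\[
\Pi_i\{x(\pi)\in E,\ K_j(\pi)\le t\}=(1+o(1))\,t^{\Delta_{ij}}|\log t|^{m_{ij}-1}\int_E\kappa_{ij}\,dx,
\]
uniformly over the Borel subsets $E$ of any compact subset of $G_j$.
\end{enumerate}
\end{proposition}
\begin{proof}
Stratify $\M_j$, and let $G$ be the union of the $d_j$-dimensional strata with all $\M_k$, $k\not\succeq j$, removed. Each such $\M_k\cap\M_j$ is empty or a proper submodel, so $\dim(\M_j\setminus G)<d_j$. Consider the $\omega\in\Omega_j$ at which all $g_{jl}$ are positive, $\pi_j$ has rank $d_j$, and $\pi_j(\omega)\in G$. They form an open dense set of full measure, on which $\pi_j$ is a submersion into $G$. Hence $\Pi_j$ has a density, which is locally bounded away from zero on the open image $G'$. Since $G'$ is subanalytic and dense in $\M_j$, its complement has dimension less than $d_j$. Lebesgue's differentiation theorem and \eqref{eq:ball} give $\lambda_{jj}$ and $m_{jj}$. For $\pi$ near $x\in G'$, all minimizers of $K(\pi,\cdot)$ are near $x$, where the Hessian along $G'$ is positive definite. The implicit function theorem gives (ii). It remains to prove (iii) on an open subset of $G'$ of full measure.

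Apply (T1) to $K_j\circ\pi_i$ and the $g_{il}$, on the preimage of a neighborhood of $G'$ within a relatively compact neighborhood of $\Omega_i$. The first function vanishes on no open set because $d_i>d_j$. Cover the resolution by countably many charts, and restrict the pullback of $x(\cdot)$ to each coordinate subspace of each chart. By Sard's theorem, almost every $x_1\in G'$ is a regular value of all these maps.

Fix such an $x_1$. The set of points above $\Omega_i\cap\pi_i^{-1}(x_1)$ is compact and nonempty. At each of its points, $x(\cdot)$ is a submersion on the smallest coordinate subspace containing the point. We may therefore replace $d_j$ of the nonvanishing coordinates by $x$. This gives coordinates $(x,z)$, centered at $(x_1,0)$, in which all the monomials involve only $z$. The monomial of $K_j$ is not constant, so its nonvanishing factor can be absorbed into one coordinate of $z$. Up to a null set, the preimage of $\Omega_i$ is a union of orthants in $z$.

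Take a finite partition of unity whose members are positive at the centers of these charts. For $E$ near $x_1$ and small $t$, the probability in (iii) becomes a finite nonempty sum of terms
\begin{equation}\label{eq:chart}
\int_E\int_{[0,1]^e}b(x,z)\,z^{\gamma-1}\,1\{z^\beta\le t\}\,dz\,dx
\end{equation}
in multi-index notation. Here $b\ge0$ is continuous, $b(x_1,0)>0$ and $\beta\ne0$. All $\gamma_l$ are positive because the prior is integrable.

Let $\Delta=\min_l\gamma_l/\beta_l>0$, let $m$ be the number of minimizing coordinates, and mark the other coordinates by a prime. Substitute $y_l=z_l^{\gamma_l}$ in the minimizing coordinates. The constraint becomes $\prod y_l\le T:=(t/z'^{\beta'})^\Delta$. For $T\le1$, this region of $[0,1]^m$ has volume $T\sum_{a<m}|\log T|^a/a!$, and the uniform distribution on it converges to the point mass at zero as $T\to0$. By dominated convergence, the inner integral in \eqref{eq:chart} is asymptotic to a positive constant times
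\[
t^\Delta|\log t|^{m-1}\int b(x,0,z')\,z'^{\,\gamma'-\Delta\beta'-1}\,dz'.
\]
The last integral is finite, continuous and positive for $x$ near $x_1$. The convergence is uniform there because $b$ is uniformly continuous.

Summing the terms with the smallest $(\Delta,-m)$ proves the formula in (iii) near $x_1$, with these local exponents. Since $|\pi-x|^2\asymp|x(\pi)-x|^2+K_j(\pi)$ there, \eqref{eq:ball} gives $\lambda_i(x)=d_j/2+\Delta$ and $m_i(x)=m$ for all $x$ near $x_1$. The genericity assumption, which is needed only at this step, yields $(\Delta,m)=(\Delta_{ij},m_{ij})$. Let $G_j$ consist of the points of $G'$ that lie in such a neighborhood for every $i\succ j$.
\end{proof}

\subsection{Optimality at generic distributions}

Fix a non-maximal index $j$. Call a continuous function $w:\mathbb{R}^s\to[0,1]$ \emph{admissible} if it does not vanish identically on $\M_j$ and its support meets $\M_j$ only in $G_j$. It may equal one on a part of $\M_j$ of prior probability arbitrarily close to one. We count the errors that involve $\M_j$, weighted by $w$:
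\begin{equation}\label{eq:risk}
R(\delta)=P(\M_j)\int w(\pi)P_\pi(\delta\ne j)\,d\Pi_j+\sum_{i\ne j}P(\M_i)\int w(\pi)P_\pi(\delta=j)\,d\Pi_i .
\end{equation}
Our main result is as follows.

\begin{theorem}\label{thm:local}
Assume (B1) and (B2). For every non-maximal $j$ and every admissible $w$, the index $\ih$ selected by $\SBIC^*$ satisfies, as $n\to\infty$,
\[
R(\ih)\;\sim\;\inf_\delta R(\delta)\;\sim\;\sum_{i\succ j}P(\M_i)\,\Delta_{ij}^{\Delta_{ij}}\,\eta_{ij}\int_{G_j}w\,\kappa_{ij}\,dx .
\]
\end{theorem}

The infimum includes rules that depend on $w$ and on the priors. In contrast, $\SBIC^*$ does not involve $w$, the $P(\M_i)$ or the $\psi_i$.

The proof rests on two propositions, one for each term of \eqref{eq:risk}. Let $T_x\M_i$ be the tangent cone of $\M_i$ at $x$, and let $q_{ij}$ be the essential supremum of $\dim T_x\M_i-d_j$ under $w\,d\Pi_j$. The first proposition combines the tangent cone approximation of \citet{Chernoff} and \citet{Drton09} with the tube method of \citet{Hotelling}. We need the approximation in the range of moderate deviations.

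\begin{proposition}\label{prop:over}
Let $i\succ j$, and let $w$ be admissible or identically one. Then $1\le q_{ij}\le d_i-d_j$, and for $t_n\asymp\log n$,
\[
\int w(x)P_x(D_{ij}>t_n)\,d\Pi_j(x)\asymp t_n^{q_{ij}/2-1}e^{-t_n}.
\]
\end{proposition}
\begin{proof}
\emph{Step 1: the tangent cone.} For $x\in\M_j$ and $l\in\{i,j\}$, let $f_l(x,h,\rho)=\dist(x+\rho h,\M_l)/\rho$. This function is subanalytic, at most $|h|$, and 1-Lipschitz in $h$. As $\rho\to0$, it therefore converges uniformly over $|h|\le1$. The limit is $f_l(x,h,0)=\dist(h,T_x\M_l)$. The tangent cones form a subanalytic family, and $\dim T_x\M_l\le d_l$. Put
\[
\epsilon(x,\rho)=\max_{l\in\{i,j\}}\sup_{|h|\le1}|f_l(x,h,\rho)-f_l(x,h,0)|\le1 .
\]

By the theorems of Egorov and Lusin, almost every $x\in G_j$ is a density point of a compact set $E$ on which $\epsilon(\cdot,\rho)\to0$ uniformly and $f_i(\cdot,\cdot,0)$ is continuous. Given $v\in T_x\M_j$, there are then points $x_\rho=x+\rho v+o(\rho)$ in $E$. For $|h|\le1$,
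\[
f_i(x,h+v,\rho)=f_i(x_\rho,h,\rho)+o(1)\to f_i(x,h,0).
\]
Hence $T_x\M_i$ is invariant under translation by $T_x\M_j$. We may write $T_x\M_i=T_x\M_j\oplus N_x$, where $N_x$ is a closed cone that is Fisher-orthogonal to $T_x\M_j$ and has dimension at most $d_i-d_j$. The charts in \eqref{eq:chart} show that $x$ is a limit of points $\pi\in\M_i\setminus\M_j$ with $x(\pi)=x$. For these points $\dist(\pi,\M_j)\asymp|\pi-x|$, so $N_x\ne\{0\}$.

\emph{Step 2: the likelihood ratio.} By (T2), $\int_{\Omega_j}\epsilon(\pi_j(\omega),\rho)\,d\omega$ decays like a positive power of $\rho$. Let $C$ be a large multiple of the constant $B$ in $\mathcal{E}_n$. The inequalities of Markov and H\"older give a $c>0$ such that $\epsilon(x,C\rho_n)\le n^{-c}$ outside a set of $\Pi_j$-measure $O(n^{-c})$.

Let $x$ be outside this set, and put $Z=\sqrt n(\bar X-x)$. On $\mathcal{E}_n$, the maximum likelihood estimators are within $O(B\rho_n)$ of $x$. In the ball of radius $C\sqrt{\log n}$, every point of $\sqrt n(\M_l-x)$ is within $O(n^{-c}\sqrt{\log n})$ of $T_x\M_l$, and conversely. Since also $n\rho_n^3\to0$, we get $nK_l(\bar X)=\frac12\min_{h\in T_x\M_l}|Z-h|_x^2+o(1)$. Therefore, uniformly,
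\begin{equation}\label{eq:LR}
D_{ij}=\tfrac12W_x(Z)^2+o(1),\qquad W_x(z)=\max\{\langle z,v\rangle_x:v\in N_x,\ |v|_x\le1\}.
\end{equation}
For all $x$, we have the cruder bound $D_{ij}\le\frac12|Z|_x^2+o(1)$ on $\mathcal{E}_n$.

\emph{Step 3: Gaussian approximation.} Consider a cube of volume $n^{-1/4}$ with center $z=O(\sqrt{\log n})$, and let $\theta=x+z/\sqrt n$. When $Z$ is in the cube, $\ell(x)-\ell(\theta)=-\frac12|z|_x^2+o(1)$. The normal approximation to the $P_\theta$-probability of this event has error $O(n^{-1/2})$, by the Berry--Esseen theorem for convex sets \citep{Bentkus}. Hence its $P_x$-probability is $1+o(1)$ times the probability of the cube under the standard normal law for $|\cdot|_x$, uniformly in $x$ and $z$. The functions $W_x^2$ and $|\cdot|_x^2$ vary by $o(1)$ on such a cube. Summing over a grid of cubes, we may treat $Z$ as standard normal. This costs a factor $1+o(1)$, a change of $o(1)$ in $t_n$, and a negligible additive term.

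\emph{Step 4: the Gaussian tail.} Write $q=q_{ij}$. Given $|Z|_x=r>y$, we have $W_x(Z)>y$ exactly when the angle between $Z$ and $N_x$ is less than $a=\arccos(y/r)\asymp(1-y^2/r^2)^{1/2}$. By (T3), this has conditional probability at most $Ca^{s-q}$, uniformly over $x$ with $\dim N_x\le q$. If $\dim N_x=q$, then the unit vectors of $N_x$ contain a manifold of dimension $q-1$, and the probability is at least $c(x)a^{s-q}$ with $c(x)>0$. Substituting $r^2=y^2+2v$ shows that
\[
\int_y^\infty(1-y^2/r^2)^{(s-q)/2}r^{s-1}e^{-r^2/2}\,dr\asymp y^{q-2}e^{-y^2/2}\qquad(y\to\infty).
\]
Take $y^2=2t_n+o(1)$ and integrate over the $x$ for which \eqref{eq:LR} holds. This gives the claimed order. The remaining $x$ contribute $O(n^{-c}t_n^{s/2-1}e^{-t_n})$.
\end{proof}

For admissible $w$ and $\tau>0$, define
\[
V_{ij}(\tau)=\int w(\pi)\,1\{nK_j(\pi)\le\tau\log n\}\,d\Pi_i .
\]
Where the integrand is positive, $x(\pi)$ lies in a fixed compact subset of $G_j$ for large $n$, and $w(\pi)=w(x(\pi))+o(1)$. Proposition~\ref{prop:tube} thus gives
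\begin{equation}\label{eq:V}
V_{ij}(\tau)\sim\tau^{\Delta_{ij}}\,\eta_{ij}\int_{G_j}w\,\kappa_{ij}\,dx .
\end{equation}

\begin{proposition}\label{prop:under}
Let $i\succ j$, let $w$ be admissible, and let $\tau>0$.
\begin{enumerate}[label=(\alph*)]
\item If $t_n\sim\tau\log n$, then $\int w(\pi)P_\pi(D_{ij}\le t_n)\,d\Pi_i\sim V_{ij}(\tau)$.
\item If a sequence of rules satisfies $\int w(x)P_x(\delta\ne j)\,d\Pi_j\le n^{-\tau+o(1)}$, then
\[
\int w(\pi)\,1\{nK_j(\pi)\le\tau\log n\}\,P_\pi(\delta\ne j)\,d\Pi_i=o(\eta_{ij}).
\]
In particular, $\int w(\pi)P_\pi(\delta=j)\,d\Pi_i\ge(1-o(1))V_{ij}(\tau)$.
\end{enumerate}
\end{proposition}
\begin{proof}
(a) By \eqref{eq:sep}, we may restrict the integral to $nK_j(\pi)\le C\log n$ for a large $C$. This set has $w\,d\Pi_i$-measure $O(\eta_{ij})$. We have $D_{ij}=nK_j(\bar X)-nK_i(\bar X)$, and $0\le nK_i(\bar X)\le nK(\bar X,\pi)=O_p(1)$. The function $K_j$ is analytic near $G_j$ and vanishes on it to second order, so its gradient between $\pi$ and $\bar X$ is $O(\rho_n)$ on $\mathcal{E}_n$. Thus, uniformly in $\pi$,
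\[
D_{ij}=nK_j(\pi)+O_p(\sqrt{\log n}).
\]
For fixed $\epsilon>0$, the probability $P_\pi(D_{ij}\le t_n)$ tends uniformly to one where $nK_j(\pi)\le(\tau-\epsilon)\log n$, and to zero where $nK_j(\pi)\ge(\tau+\epsilon)\log n$. Apply \eqref{eq:V} and let $\epsilon\to0$.

(b) We use the change of measure from the converse part of Stein's lemma. Suppose $nK_j(\pi)\le(\tau-2\epsilon)\log n$, and let $x=x(\pi)$. Under $P_\pi$, the variable $\ell(\pi)-\ell(x)$ has mean $nK_j(\pi)$ and variance $O(n|\pi-x|^2)=O(\log n)$. By Chebyshev's inequality, it exceeds $(\tau-\epsilon)\log n$ with probability $o(1)$. Hence, uniformly,
\begin{equation}\label{eq:change}
P_\pi(\delta\ne j)\le n^{\tau-\epsilon}P_x(\delta\ne j)+o(1).
\end{equation}
In the integral to be bounded, first replace $w(\pi)$ by $w(x(\pi))$, at a cost of $o(\eta_{ij})$, and then insert \eqref{eq:change}. By Proposition~\ref{prop:tube}(i) and (iii), the image under $x(\cdot)$ of $\Pi_i$ restricted to $\{nK_j\le\tau\log n\}$ is at most $C\eta_{ij}\Pi_j$ on the support of $w$. The contribution of these $\pi$ is therefore at most $C\eta_{ij}n^{-\epsilon+o(1)}+o(\eta_{ij})$. By \eqref{eq:V}, the other $\pi$ contribute $(O(\epsilon)+o(1))\eta_{ij}$. Let $\epsilon\to0$.
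\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:local}]
For $i\succ j$, define
\[
t_{ij}=\Delta_{ij}\log n+(\lambda_{ii}-\lambda_{ij}-m_{ij}+1)\log\log n .
\]
If $D_{ij}>C_0\log n$ with $C_0$ large, then $S_{ij}-\BIC_j\to\infty$. Otherwise, \eqref{eq:Sij} gives
\[
S_{ij}-\BIC_j=D_{ij}-\Delta_{ij}\log n-(\lambda_{ii}-\lambda_{ij})\log(1+D_{ij})+(m_{ij}-1)\log\log n+O(1).
\]
This tends to $-\infty$ if $D_{ij}\le\frac12\Delta_{ij}\log n$, and it equals $D_{ij}-t_{ij}+O(1)$ in the remaining range. So for every $c$ there is a $C$ such that, for large $n$ and all data,
\begin{equation}\label{eq:thresh}
S_{ij}\ge\BIC_j-c\ \Rightarrow\ D_{ij}>t_{ij}-C,\qquad
S_{ij}\le\BIC_j+c\ \Rightarrow\ D_{ij}\le t_{ij}+C .
\end{equation}

Let $Q\subseteq G_j$ be the compact set in which the support of $w$ meets $\M_j$. For $\bar X$ in a small neighborhood $U$ of $Q$, we have $D_{jk}\ge cn$ for all $k\not\succeq j$. Then $S_k<S_j$ for these $k$, and $S_j=\BIC_j+O(1)$. By Proposition~\ref{prop:decision} and \eqref{eq:thresh}, for $\bar X\in U$ and large $n$,
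\begin{equation}\label{eq:rule}
\max_{i\succ j}(D_{ij}-t_{ij})\le-C\quad\Rightarrow\quad\ih=j\quad\Rightarrow\quad\max_{i\succ j}(D_{ij}-t_{ij})\le C .
\end{equation}
Suppose that $\mathcal{E}_n$ occurs, that $w(\pi)>0$, and that $J=j$ or $\ih=j$. By \eqref{eq:sep}, $\dist(\pi,\M_j)=O(\rho_n)$. For large $n$, this forces $\bar X\in U$ and $J\succeq j$. So \eqref{eq:rule} controls both terms of \eqref{eq:risk}.

We have $\lambda_{ii}-\lambda_{ij}=(d_i-d_j)/2-\Delta_{ij}$, and therefore
\begin{equation}\label{eq:small}
t_{ij}^{(d_i-d_j)/2-1}e^{-t_{ij}}\asymp\eta_{ij}/\log n .
\end{equation}
By Proposition~\ref{prop:over}, the first term of $R(\ih)$ is $o(\sum_{i\succ j}\eta_{ij})$. By Proposition~\ref{prop:under}(a), the second is at most $(1+o(1))\sum_{i\succ j}P(\M_i)V_{ij}(\Delta_{ij})$. With \eqref{eq:V}, this proves the upper bound.

For the lower bound, it suffices to consider rules with $R(\delta)\le R(\ih)$. They satisfy the hypothesis of Proposition~\ref{prop:under}(b) with $\tau=\min_{i\succ j}\Delta_{ij}$. Hence
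\[
R(\delta)\ge(1-o(1))\sum_{i\succ j:\ \Delta_{ij}=\tau}P(\M_i)V_{ij}(\tau).
\]
The terms with $\Delta_{ij}>\tau$ in the upper bound are of smaller order.
\end{proof}

\subsection{Comparison with BIC and sBIC}

Let $\delta_{\BIC}$ and $\delta_{\SBIC}$ be the rules that maximize the two earlier criteria.

\begin{proposition}\label{prop:compare}
Let $w$ be admissible for $j$. For every $i\succ j$, there is a $c>0$ such that for large $n$,
\begin{equation}\label{eq:sbiclower}
P(\delta_{\SBIC}\ne J)\ge R(\delta_{\SBIC})\ge c\,\eta_{ij}(\log n)^{q_{ij}/2-1-\Delta_{ij}}.
\end{equation}
Suppose further that (A3) holds, that $\M_i$ is the smallest model strictly containing $\M_j$, and that $\lambda_{ij}<\lambda_{kj}$ for all $k\succ i$. Then
\[
\frac{R(\delta_{\BIC})}{\inf_\delta R(\delta)}\to\left(\frac{d_i-d_j}{2\Delta_{ij}}\right)^{\Delta_{ij}},\qquad
\frac{R(\delta_{\SBIC})}{\inf_\delta R(\delta)}=1+o(1)+\zeta_n,
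\]
where $\zeta_n\asymp(\log n)^{q_{ij}/2-1-\Delta_{ij}}$. In this setting, sBIC is asymptotically optimal if and only if $q_{ij}<2\Delta_{ij}+2$.
\end{proposition}
\begin{proof}
Let $\bar X\in U$ and $k\succeq j$. In the average \eqref{eq:sbic} for $L'(\M_k)$, the indices $l\not\succeq j$ have exponentially small weight, while the $L'_{kl}$ differ from each other only by polynomial factors. Omitting these indices changes $L'(\M_k)$ by a factor $1+o(1)$. In particular, $L'(\M_j)\sim L'_{jj}$.

If sBIC selects $j$, then $L'_{kj}$ has weight at least $1/|I|$, so $L'_{kj}\le(|I|+o(1))L'_{jj}$. This is the second implication of \eqref{eq:rule} for sBIC, with thresholds $\Delta_{kj}\log n-(m_{kj}-1)\log\log n$. Proposition~\ref{prop:over} now gives \eqref{eq:sbiclower}. Under (A3), we also have $L'(\M_k)\le(1+o(1))L'_{kj}$, which yields the first implication. For BIC, \eqref{eq:rule} holds with thresholds $\frac12(d_k-d_j)\log n$.

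Under the further hypotheses, the threshold for $i$ has the strictly smallest leading coefficient $\tau$. It is $\Delta_{ij}$ for sBIC and $(d_i-d_j)/2\ge\Delta_{ij}$ for BIC. By Proposition~\ref{prop:over}, the first term of \eqref{eq:risk} is $n^{-\tau+o(1)}$ in both cases. More precisely, it is $o(\eta_{ij})$ for BIC, and for sBIC it has the order of the right side of \eqref{eq:sbiclower}. By both parts of Proposition~\ref{prop:under}, the second term is asymptotic to $P(\M_i)V_{ij}(\tau)$. Apply \eqref{eq:V}.
\end{proof}

\subsection{The total error probability}

Let $(\Delta,-m)$ be the smallest of the pairs $(\Delta_{ij},-m_{ij})$, $j\prec i$. Call $(i,j)$ \emph{dominant} if it attains this minimum, and let $\eta=n^{-\Delta}(\log n)^{\Delta+m-1}$. To remove the weight $w$, we require that neighborhoods of the non-generic distributions carry little mass on this scale.
\begin{enumerate}
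\item[(B3)] For every $\epsilon>0$ there are compact sets $Q_k\subseteq G_k$ such that, whenever $k\not\succeq i$ and $\rho$ is small enough,
\[
\Pi_i\{\dist(\pi,\M_k\setminus Q_k)\le\rho\}\le\epsilon\,\rho^{2\Delta}|\log\rho|^{m-1}.
\]
\end{enumerate}

\begin{theorem}\label{thm:global}
Assume (B1)--(B3), and that $\lambda_{ij}\le d_i/2$ for all $j\prec i$. Then
\[
P(\ih\ne J)\;\sim\;P(\delta_B\ne J)\;\sim\;\Delta^\Delta\,\eta\sum_{(i,j)\text{ dominant}}P(\M_i)\int_{G_j}\kappa_{ij}\,dx,
\]
and the integrals are finite. Moreover, $P(\ih\ne\delta_B)=o(\eta)$ and $P(\delta_{\BIC}\ne J)=O(\eta)$.
\end{theorem}
\begin{proof}
Fix $\epsilon$ and the sets $Q_k$. For a dominant pair, Proposition~\ref{prop:tube}(iii) and (B3) bound the integral of $\kappa_{ij}$ over any compact subset of $G_j\setminus Q_j$ by $C\epsilon$. So the integrals are finite. For non-maximal $k$, choose an admissible $w_k$ that equals one near $Q_k$.

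We work on $\mathcal{E}_n$. If $\ih\ne J$, then by Proposition~\ref{prop:decision} one of two events occurs.

The first is that $S_{iJ}\ge S_J$ for some $i\succ J$. The assumption on the $\lambda_{ij}$ ensures that $S_J\ge\BIC_J$. By \eqref{eq:thresh}, $D_{iJ}>t_{iJ}-C$. This has probability $o(\eta)$ by \eqref{eq:small} and Proposition~\ref{prop:over} with $w=1$.

The second is that $S_k\ge S_J$, where $k$ has the best score among the indices $k\not\succeq J$. By \eqref{eq:sep}, $\dist(\pi,\M_k)\le C\rho_n$, with $C$ independent of $\epsilon$. By (B3), we then have $\dist(\pi,Q_k)\le C\rho_n$, outside an event of probability $O(\epsilon\eta)$. For large $n$, this implies that $k\prec J$, that $w_k(\pi)=1$, and that $S_k=\BIC_k+O(1)$. By the choice of $k$, model $\M_k$ is the best proper submodel of $\M_J$. So $S_{Jk}=S_J\le S_k$, and \eqref{eq:thresh} gives $D_{Jk}\le t_{Jk}+O(1)$. Proposition~\ref{prop:under}(a) and \eqref{eq:V} now give the upper bound, on letting $\epsilon\to0$.

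Both $\ih$ and $\delta_B$ thus have error probability $O(\eta)$. Apply Proposition~\ref{prop:under}(b) to both rules, with $\tau=\Delta$. For every dominant pair and admissible $w$,
\[
P(J=i,\ \ih=\delta_B=j)\ge(1-o(1))P(\M_i)V_{ij}(\Delta).
\]
These events are disjoint. Letting $w$ increase to one on $G_j$ shows that $P(\ih=\delta_B\ne J)$ is already asymptotic to the upper bound. This proves the displayed claim, and also that
\[
P(\ih\ne\delta_B)\le P(\ih\ne J)+P(\delta_B\ne J)-2P(\ih=\delta_B\ne J)=o(\eta).
\]

If BIC selects some $k\not\succeq J$, then $\dist(\pi,\M_k)=O(\rho_n)$. This has probability $O(\eta)$ by (B3) and \eqref{eq:V}. BIC selects some $i\succ J$ with probability $o(\eta)$ by Proposition~\ref{prop:over}, because $(d_i-d_j)/2\ge\Delta_{ij}$ for all $j\prec i$.
\end{proof}

\begin{remark}\label{rem:check}
For a chain of models, (B3) can be checked as follows. For each non-minimal $i$, restrict $\Pi_i$ to $\{\dist(\pi,\M_{i-1})\le\rho\}$ and divide by $\rho^{2\Delta}|\log\rho|^{m-1}$. It suffices that these measures are dominated by measures that converge weakly, as $\rho\to0$, to a finite measure with no mass on the closed set $F_i=\M_{i-1}\setminus G_{i-1}$. Indeed, $F_i$ contains every $\M_k$ with $k<i-1$. Let $Q_{i-1}$ be the complement in $\M_{i-1}$ of a small open neighborhood of $F_i$, and apply the portmanteau theorem.
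\end{remark}

Without a condition such as (B3), no criterion that sees the prior only through its learning coefficients can be optimal in general.

\begin{example}\label{ex:sharp}
Let the observations be $\mathcal{N}(\theta,I_3)$, and give two models equal probability. Model $\M_0$ is $[-1,1]\times\{0\}^2$ with the uniform prior. Model $\M_1$ is the unit ball with prior density $\psi(\theta)|\theta|^{-2}$, for positive continuous $\psi$. All hypotheses of Theorem~\ref{thm:global} other than (B3) hold, and no learning coefficient depends on $\psi$.

Multiply the two marginal densities of the sufficient statistic $z=\sqrt n\bar X$ by $\sqrt n$. They converge locally uniformly to
\[
f_0(z)=\tfrac12\varphi_2(z_2,z_3),\qquad f_1(z)=\psi(0)\int\varphi_3(z-h)|h|^{-2}\,dh\asymp(1+|z|)^{-2},
\]
where $\varphi_d$ is the standard normal density, and they are bounded by constant multiples of these limits. Since $\min(f_0,f_1)\le f_0^{1/4}f_1^{3/4}$ is integrable, the Bayes risk is $O(n^{-1/2})$. The continuous ratio $f_1/f_0$ takes all positive values, so it lies in $[0.6,0.9]$ on some ball. There the Bayes rule eventually selects $\M_0$. For a second prior with $\psi(0)$ twice as large, it selects $\M_1$. For any rule, this ball contributes at least $cn^{-1/2}$ to the sum of the two excess risks. Hence no rule is asymptotically optimal for both priors.
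\end{example}

\section{Application in multivariate analysis}\label{sec:rrr}

Consider reduced-rank regression with $N$ responses and $M$ covariates, where covariates and errors are standard normal. Model $\M_i$, $0\le i\le H$, has coefficient matrix $BA$ with $B\in\mathbb{R}^{N\times i}$ and $A\in\mathbb{R}^{i\times M}$. Here $1\le H\le\min(M,N)$. We take a positive continuous prior density on $\{\|A\|_F\le r,\ \|B\|_F\le r\}$. Then $\M_i$ consists of the matrices of rank at most $i$ and nuclear norm at most $r^2$, and $d_i=i(M+N-i)$. The coefficient matrix embeds analytically into the joint covariance matrix, so (B1) and (B2) hold, and distances may be measured between coefficient matrices.

\citet{AW} computed the $\lambda_{ij}$ and $m_{ij}$. They satisfy $\lambda_{ij}\le d_i/2$ and
\begin{equation}\label{eq:AW}
\Delta_{i,i-1}=\tfrac12(\min(M,N)-i+1),\qquad m_{i,i-1}=1+1\{M=N\}.
\end{equation}
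The norm constraints do not change these values at a matrix of rank $j$ and nuclear norm less than $r^2$. Indeed, the factorizations in which both factors have rank $j$ form one orbit under $(A,B)\mapsto(gA,Bg^{-1})$. This orbit lies in the closure of every other orbit in the fiber, so it determines the learning coefficient and multiplicity, and it meets the interior of the parameter space.

\begin{proposition}\label{prop:rrr}
Theorem~\ref{thm:global} applies to reduced-rank regression, with $(\Delta,m)$ given by \eqref{eq:AW} for $i=H$. Thus $\SBIC^*$ attains the Bayes error probability asymptotically, and BIC is within a constant factor of it. In contrast,
\[
\frac{P(\delta_{\SBIC}\ne J)}{P(\delta_B\ne J)}\ge c\,(\log n)^{(\max(M,N)-H-2)/2}.
\]
\end{proposition}
\begin{proof}
The geometry is unchanged by transposition, so let $M\le N$. Fix $i\ge1$, and put $a=M-i+1$ and $b=N-i+1$. The prior is dominated by a multiple of the law of independent standard Gaussian matrices $A$ and $B$. The singular vectors of such an $A$ are uniform and independent of its ordered singular values, whose density is proportional to
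\[
\prod_l\sigma_l^{M-i}e^{-\sigma_l^2/2}\prod_{l<l'}(\sigma_l^2-\sigma_{l'}^2).
\]
Bound $\sigma_l^2-\sigma_i^2$ by $\sigma_l^2$, and drop the constraint $\sigma_i\le\sigma_{i-1}$. This shows that the law of $(A,\sigma_i(A))$ is dominated by a multiple of that of $(A'+\sigma E,\sigma)$. Here $A'$ is absolutely continuous on the matrices of rank $i-1$, the matrix $E$ is the outer product of the last singular vectors, and $\sigma\sim\chi_a$ is independent of $(A',E)$. The same holds for $B$, with $B'+\sigma'E'$ and $\sigma'\sim\chi_b$.

We have $\dist(BA,\M_{i-1})\ge\sigma_i(BA)\ge\sigma_i(A)\sigma_i(B)$. Direct integration gives $P(\sigma\sigma'\le\rho)\asymp\rho^a|\log\rho|^{m_{i,i-1}-1}$. It also shows that, conditionally on this event, $(\sigma,\sigma')$ converges in law to $(0,\sigma'')$, where $\sigma''\sim\chi_{b-a}$ and $\chi_0$ is the point mass at zero. By Proposition~\ref{prop:tube}(iii), the first fact implies that $(H,H-1)$ is dominant.

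The limiting product $(B'+\sigma''E')A'$ has rank $i-1$ almost surely. Its factors are independent and absolutely continuous on manifolds of matrices of fixed rank. Where the product has rank $i-1$, multiplication is a submersion onto the matrices of that rank, because it is equivariant under $GL_N\times GL_M$, which acts transitively on them. So the limit law gives no mass to the null set $\M_{i-1}\setminus G_{i-1}$, and Remark~\ref{rem:check} yields (B3).

At a generic matrix of rank $H-1$, the tangent cone of $\M_H$ contains all matrices of rank one in the complementary $(N-H+1)\times(M-H+1)$ block. Hence $q_{H,H-1}=M+N-2H+1$, which is the maximal value $d_H-d_{H-1}$. The last claim follows from \eqref{eq:sbiclower}.
\end{proof}

For the $10\times15$ matrices simulated by \citet{DP}, with all ranks allowed, sBIC loses a factor of order at least $(\log n)^{3/2}$. Example~\ref{ex:intro} is the case $N=9$, $M=H=1$. There $w=1$ is admissible, and the stated ratios follow from Proposition~\ref{prop:compare}.

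\section{Application in mixture modeling}\label{sec:lca}

Consider latent class models $\M_1\subset\dots\subset\M_H$ for $r$ binary items, with $H\ge2$. In $\M_i$, the class weights $\alpha_1,\dots,\alpha_i$ have a symmetric Dirichlet prior with parameter $\phi>0$. Independently, the success probabilities $p_{ha}$ of item $a$ in class $h$ have a positive continuous density on $[p_-,p_+]^{ir}$, where $0<p_-<p_+<1$.

\begin{proposition}\label{prop:lca}
Suppose that $\phi<\lfloor r/(2H)\rfloor$. Then the genericity assumption holds with $\Delta_{ij}=(i-j)\phi/2$ and $m_{ij}=1$, and Theorem~\ref{thm:global} applies. The Bayes error probability has order $(\log n/n)^{\phi/2}$ and is attained asymptotically by $\SBIC^*$, whereas
\[
\frac{P(\delta_{\SBIC}\ne J)}{P(\delta_B\ne J)}\ge c\,(\log n)^{(r-1-\phi)/2}.
\]
\end{proposition}
\begin{proof}
Since $r\ge2H\ge2\lceil\log_2H\rceil+1$, the models are generically identifiable up to relabeling \citep[Corollary 5]{AMR}. So $d_i=i(r+1)-1$, and (B1) and (B2) hold.

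Fix $i\ge2$. Choose disjoint blocks of items $B_1,\dots,B_i,B'_1,\dots,B'_i$, each of size $b=\lfloor r/(2H)\rfloor$. For $h\ne l$, let $a(h,l)\in B_l$ maximize $|p_{ha}-p_{la}|$, and put
\[
f_h(y)=\prod_{l\ne h}\big(y_{a(h,l)}-p_{l,a(h,l)}\big).
\]
This function has mean zero in every class other than $h$. Let $g_h$ be its mean in class $h$. Define $f'_h$ and $g'_h$ likewise from the blocks $B'_l$. The $i\times i$ matrix of expectations of $f_hf'_{h'}$ is diagonal under $\pi$, with entries $\alpha_hg_hg'_h$. Under any distribution in $\M_j$ it has rank at most $j$. The functions are bounded by one, so $\dist(\pi,\M_j)\le\rho$ implies
\begin{equation}\label{eq:weights}
\alpha_h\le C\rho/|g_hg'_h|\quad\text{for at least $i-j$ indices $h$.}
\end{equation}

Writing the weights as normalized Gamma variables, which are independent of their normalizing sum, shows that $P(\alpha_h\le\epsilon_h\text{ for all }h\in T)\le C\prod_{h\in T}\epsilon_h^\phi$. Moreover, $\prod_h|g_hg'_h|^{-\phi}$ is integrable. To see this, fix all $p_{la}$ with $a\in B_l\cup B'_l$. The factors are then $(-\phi)$-th powers of maximum norms in disjoint sets of $b>\phi$ variables. Thus \eqref{eq:weights} has probability $O(\rho^{(i-j)\phi})$. Taking $i-j$ weights of size at most $c\rho$ gives a matching lower bound near any point of $\M_j$. The local exponents in the proof of Proposition~\ref{prop:tube} are therefore always $((i-j)\phi/2,1)$. This proves the genericity assumption, and $\lambda_{ij}\le d_i/2$ because $\phi\le r+1$.

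Now let $j=i-1$. The weight $\alpha_h$ is independent of $p$ and of the normalized remaining weights. Restrict the prior to $\{\alpha_h\le C\rho/|g_hg'_h|\}$ and divide by $\rho^\phi$. By dominated convergence, the resulting distribution of $\pi$ converges weakly to a multiple of the law of the mixture of the remaining classes, weighted by $|g_hg'_h|^{-\phi}$. This limit is absolutely continuous with respect to $\Pi_{i-1}$. Summing over $h$, Remark~\ref{rem:check} gives (B3).

Finally, let $F_p$ be the distribution of a single class with success probabilities $p$. For almost every $x\in\M_{i-1}$, the tangent cone of $\M_i$ contains $T_x\M_{i-1}+t(F_p-x)$ for all $t\ge0$ and all $p$. For $t>0$, the derivatives of this parametrized set span $T_x\M_{i-1}$, the vector $F_p-x$ and the partial derivatives of $F_p$. This is the image of the Jacobian of $\pi_i$ at the classes of $x$ together with $p$, for positive weights. It has dimension $d_i$ generically. Hence $q_{i,i-1}=r+1$, and \eqref{eq:sbiclower} gives the last claim.
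\end{proof}

The coefficients in Proposition~\ref{prop:lca} coincide with the bounds that \citet{DP} took from \citet{RM}. In their latent class simulations, sBIC with small $\phi$ overselected heavily, and they advised larger Dirichlet parameters. Within its range, Proposition~\ref{prop:lca} shows that the prior is not the only cause of overselection. The Bayes rule for the same prior errs far less often in large samples, and so does $\SBIC^*$.

\section{Conclusion}\label{sec:conclusion}

Maximized likelihoods and learning coefficients suffice to match the risk of the Bayes rule to first order. To achieve this, the penalty must be calibrated where the log-likelihood ratio has order $\log n$. The criterion $\SBIC^*$ does so, and it keeps both guarantees of sBIC at fixed distributions.

\subsection*{\rm\em The role of learning coefficients}

Consistency leaves the penalty largely undetermined, whereas optimality fixes its leading term. In the setting of Proposition~\ref{prop:compare}, the same proof shows that a threshold $\tau\log n$ for moving from $\M_j$ to $\M_i$, with larger thresholds for larger models, loses a power of $n$ if $\tau<\Delta_{ij}$. It loses the factor $(\tau/\Delta_{ij})^{\Delta_{ij}}$ if $\tau>\Delta_{ij}$. This quantifies the cost of working with upper bounds on learning coefficients.

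\subsection*{\rm\em Scope of the results}

The results on risk require compact parameter spaces and an ambient exponential family. They do not cover Gaussian mixtures, for which we assert only Theorem~\ref{thm:fixed}. We have not verified (B3) for factor analysis or Binomial mixtures, so there our optimality claim is that of Theorem~\ref{thm:local}. Example~\ref{ex:sharp} shows that some condition is needed to go further. Finally, the optimality is asymptotic, and convergence may be as slow as a power of $1/\log n$.

\begin{thebibliography}{99}
\bibitem[Allman et~al.(2009)]{AMR} Allman, E.~S., Matias, C. and Rhodes, J.~A. (2009) Identifiability of parameters in latent structure models with many observed variables. \emph{Ann. Statist.}, 37, 3099--3132.
\bibitem[Aoyagi and Watanabe(2005)]{AW} Aoyagi, M. and Watanabe, S. (2005) Stochastic complexities of reduced rank regression in Bayesian estimation. \emph{Neural Networks}, 18, 924--933.
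\bibitem[Bentkus(2003)]{Bentkus} Bentkus, V. (2003) On the dependence of the Berry--Esseen bound on dimension. \emph{J. Statist. Plann. Inference}, 113, 385--402.
\bibitem[Chernoff(1954)]{Chernoff} Chernoff, H. (1954) On the distribution of the likelihood ratio. \emph{Ann. Math. Statist.}, 25, 573--578.
\bibitem[Cluckers and Miller(2011)]{CM} Cluckers, R. and Miller, D.~J. (2011) Stability under integration of sums of products of real globally subanalytic functions and their logarithms. \emph{Duke Math. J.}, 156, 311--348.
\bibitem[Datta et~al.(2026)]{Datta} Datta, J., Polson, N.~G., Sokolov, V. and Zantedeschi, D. (2026) A new look at Bayesian testing. arXiv:2602.11132.
\bibitem[van den Dries and Miller(1996)]{vdDM} van den Dries, L. and Miller, C. (1996) Geometric categories and o-minimal structures. \emph{Duke Math. J.}, 84, 497--540.
\bibitem[Drton(2009)]{Drton09} Drton, M. (2009) Likelihood ratio tests and singularities. \emph{Ann. Statist.}, 37, 979--1012.
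\bibitem[Drton et~al.(2026)]{DMW} Drton, M., McCormack, A. and Windisch, D. (2026) Asymptotics for model selection in probabilistic principal component analysis. arXiv:2608.23513.
\bibitem[Drton and Plummer(2017)]{DP} Drton, M. and Plummer, M. (2017) A Bayesian information criterion for singular models. \emph{J. R. Statist. Soc. B}, 79, 323--380. arXiv:1309.0911.
\bibitem[Hansen and Yu(2001)]{HY} Hansen, M.~H. and Yu, B. (2001) Model selection and the principle of minimum description length. \emph{J. Amer. Statist. Assoc.}, 96, 746--774.
\bibitem[Haughton(1988)]{Haughton} Haughton, D. (1988) On the choice of a model to fit data from an exponential family. \emph{Ann. Statist.}, 16, 342--355.
\bibitem[Hironaka(1964)]{Hironaka} Hironaka, H. (1964) Resolution of singularities of an algebraic variety over a field of characteristic zero, I, II. \emph{Ann. of Math.}, 79, 109--326.
\bibitem[Hotelling(1939)]{Hotelling} Hotelling, H. (1939) Tubes and spheres in $n$-spaces, and a class of statistical problems. \emph{Amer. J. Math.}, 61, 440--460.
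\bibitem[Imai(2019)]{Imai} Imai, T. (2019) Estimating real log canonical thresholds. arXiv:1906.01341.
\bibitem[Johnson and Truax(1974)]{JT74} Johnson, B.~R. and Truax, D.~R. (1974) Asymptotic behavior of Bayes tests and Bayes risk. \emph{Ann. Statist.}, 2, 278--294.
\bibitem[Johnson and Truax(1978)]{JT78} Johnson, B.~R. and Truax, D.~R. (1978) Asymptotic behavior of Bayes procedures for testing simple hypotheses in multiparameter exponential families. \emph{Ann. Statist.}, 6, 346--361.
\bibitem[Rousseau and Mengersen(2011)]{RM} Rousseau, J. and Mengersen, K. (2011) Asymptotic behaviour of the posterior distribution in overfitted mixture models. \emph{J. R. Statist. Soc. B}, 73, 689--710.
\bibitem[Rubin and Sethuraman(1965)]{RS} Rubin, H. and Sethuraman, J. (1965) Bayes risk efficiency. \emph{Sankhy\=a A}, 27, 347--356.
\bibitem[Schwarz(1978)]{Schwarz} Schwarz, G. (1978) Estimating the dimension of a model. \emph{Ann. Statist.}, 6, 461--464.
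\bibitem[Suzuki(2026)]{Suzuki} Suzuki, J. (2026) Selecting the number of ability dimensions in item response theory using singular BIC. arXiv:2610.26144.
\bibitem[Watanabe(2009)]{Watanabe} Watanabe, S. (2009) \emph{Algebraic Geometry and Statistical Learning Theory}. Cambridge University Press.
\bibitem[Watanabe(2013)]{WBIC} Watanabe, S. (2013) A widely applicable Bayesian information criterion. \emph{J. Mach. Learn. Res.}, 14, 867--897.
\bibitem[Yomdin and Comte(2004)]{YC} Yomdin, Y. and Comte, G. (2004) \emph{Tame Geometry with Application in Smooth Analysis}. Lecture Notes in Mathematics 1834. Springer.
\end{thebibliography}

\end{document}
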